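# A Sharp Factor of Four in Variance Estimation with Stabilized Weights for Multivariate Continuous Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal effects are often estimated by weighted regression, with standard errors computed as though the estimated weights were known. Chen and Zhou (2022), who introduced entropy balancing for multivariate continuous treatments, state a variance equal to four times this fixed-weight variance. The four comes from a slip in their proof. We ask whether any constant makes such a formula a valid bound, and show that four is the smallest one that does. For weights that make treatments and covariates asymptotically independent with negligible bias, the true standard error is at most $1+\rho$ times the fixed-weight standard error, where $\rho$ is the maximal correlation between treatments and covariates. This factor is sharp for every design. A nominal 95% fixed-weight interval can therefore have limiting coverage arbitrarily close to 67.3%, but no lower. Entropy balancing with B-splines supplies such weights when the outcome regression is smooth enough, with no smoothness of the propensity score, and its weights stay bounded with up to order $n/\log n$ constraints. With the original first-moment constraints, no constant suffices.

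## 1 INTRODUCTION

Weighting is one of the main tools for estimating causal effects from observational data. For a continuous treatment $T$ and covariates $X$, the usual target is the stabilized weight $w=f(T)/f(T\mid X)$ (Robins et al., 2000), and many methods construct weights by balancing (Hainmueller, 2012; Fong et al., 2018; Ai et al., 2021; Huling et al., 2024). Chen and Zhou (2022) proposed entropy balancing for multivariate treatments (EBMT), followed by weighted least squares. Their Theorem 1 gives the asymptotic variance as $4V_0$, where $V_0$ is the sandwich variance for known weights.

Their proof does not support this formula. It keeps the factor 2 from the squared loss in the score but drops it from the derivative, and it does not account for weight estimation at the root-$n$ scale. The formula nevertheless raises a question. **Does some constant multiple of $V_0$ always bound the true variance, and what is the smallest such constant?**

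The constant is known to be one for the average treatment effect and for a correctly specified causal effect function (Robins et al., 2000; Lunceford and Davidian, 2004; Ai et al., 2021). Chen and Zhou, however, define their parameter as the best approximation within a working model, as in Neugebauer and van der Laan (2007). Estimating the numerator of $w$ can then add variance. Ai et al. (2021) derive the efficient influence function in this generality and show that $V_0$ is conservative under correct specification. For weights aimed at the treated, Reifeis and Hudgens (2022) show by example that the fixed-weight variance can be too small, and Morita et al. (2026) examine this issue for Cox models. We know of no earlier bound on the shortfall for stabilized weights under a working model.

The paper makes three contributions. First, it shows that the worst-case variance ratio is exactly $(1+\rho)^2$, so that four is the best universal constant in every dimension. The upper bound does not require the weights to converge to $w$. Second, it shows that spline entropy balancing has bounded, consistent weights with no smoothness assumption on $w$. The number of constraints may be as large as a small multiple of $n/\log n$, which is the largest feasible order. Third, it shows that four is also the sharp constant for likelihood-based stabilized weights, whereas no constant works for the original EBMT constraints.

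Section 2 gives an example, and Section 3 defines the estimator. Section 4 treats its large sample properties, and Section 5 contains the variance bound. Section 6 turns to first-moment and likelihood-based weights, and Section 7 concludes. All proofs are in the Appendix.

## 2 MOTIVATING EXAMPLE

The effect already appears with dichotomized variables. Let $T_1,T_2,X$ be symmetric random signs, with $T_1$ independent of $(T_2,X)$ and $E(T_2X)=\rho\in[0,1)$. Then $w=1/(1+\rho T_2X)$. Let the potential outcome be $Y(t)=t_1(t_2+X)$, and fit the working model $\theta_0+\theta_1t_1+\theta_2t_2$. Its best approximation to $EY(t)=t_1t_2$ is zero.

To first order, the estimate of $\theta_1$ is the weighted mean of $T_1Y=T_2+X$. This variable vanishes unless $T_2=X$, so
$$w\,(T_2+X)=\frac{T_2+X}{1+\rho}.$$
With known weights, the estimate is thus $(\bar T_2+\bar X)/(1+\rho)$ to first order.

Now estimate $w$ from the cell frequencies. The weighted sample has the same marginal distributions as the original sample, so the estimate becomes $\bar T_2+\bar X$. Estimating the weights has multiplied the error by $1+\rho$, while the fixed-weight sandwich has the same limit as before. We show below that this example is extremal.

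## 3 ENTROPY BALANCING WITH B-SPLINES

### 3.1 Notation and assumptions

We observe $n$ independent copies of $(Z,Y)$, where $Z=(T,X)\in\mathbb R^p\times\mathbb R^q$ and $D=p+q$ is fixed. Let $P$ and $P_n$ denote population and sample expectation. Let $\nu$ be the product of the marginal laws of $T$ and $X$, and put
$$\nu_nF=\frac1{n^2}\sum_{i,j}F(T_i,X_j).$$
The stabilized weight satisfies $P(wF)=\nu F$. Write $\mu(Z)=E(Y\mid Z)$, $\varepsilon=Y-\mu(Z)$ and $\sigma^2(Z)=E(\varepsilon^2\mid Z)$. The maximal correlation is
$$\rho=\sup\{E[\varphi(T)\psi(X)]:\ E\varphi=E\psi=0,\ E\varphi^2=E\psi^2=1\}.$$

For a working model $s(t;\theta)$, the target is
$$\theta^*=\arg\min_{\theta\in\Theta}E[w\{Y-s(T;\theta)\}^2].$$
Let $h=\nabla_\theta s$. Unless another argument is shown, $s$ and its derivatives are evaluated at $\theta^*$. Put $U=E[w\{hh'-(Y-s)\nabla^2_\theta s\}]$.

**Assumption 1 (Identification).** There is no interference, $Y=Y(T)$, and $T\perp Y(t)\mid X$ for every $t$.

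**Assumption 2 (Design).** $Z$ has a density on $[0,1]^D$ that lies between $1/\kappa$ and $\kappa$ for some finite $\kappa$.

**Assumption 3 (Regularity).**

(i) $\mu$ is continuous and $E(\varepsilon^4\mid Z)$ is bounded.

(ii) $\Theta$ is compact, and $s,\nabla_\theta s,\nabla_\theta^2s$ are jointly continuous in $(t,\theta)$.

(iii) $\theta^*$ is unique and interior to $\Theta$, and $U$ is nonsingular.

Under Assumption 1, $\theta^*$ minimizes $\int E\{Y(t)-s(t;\theta)\}^2f(t)\,dt$ (Chen and Zhou, 2022, Proposition 1). We do not assume that $EY(t)=s(t;\theta^*)$. Assumption 2 implies $\kappa^{-3}\le w\le\kappa^3$, and it allows $w$ to be nowhere continuous.

### 3.2 The balancing weights

Divide each axis into $m$ equal intervals, giving $N=m^D$ cells. Let $B_k$ be the tensor-product B-splines of a fixed order $r\ge1$ on the extended uniform knots. Their span $\mathcal S_m$ has dimension at most $r^DN$. The *spline weights* $\hat w_1,\dots,\hat w_n$ solve
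$$\min_{w_i\ge0}\ \sum_{i=1}^n w_i\log w_i\quad\text{s.t.}\quad \frac1n\sum_{i=1}^nw_iB_k(Z_i)=\nu_nB_k\ \text{ for all }k.\tag{1}$$
They have mean one because $\sum_kB_k=1$. If (1) is infeasible, set $\hat w_i=1$.

Replacing the $B_k$ by $1,t_j,x_l,t_jx_l$ gives EBMT, up to normalization. With a growing basis, (1) is the estimator of Ai et al. (2021).

### 3.3 Causal effect estimation

For any weights, let $\hat\theta$ minimize $P_n\hat w\{Y-s(T;\theta)\}^2$. The fixed-weight variance and its estimator are
$$V_0=U^{-1}E[w^2(Y-s)^2hh']\,U^{-1},\qquad \hat V_0=\hat U^{-1}P_n[\hat w^2(Y-s)^2hh']_{\theta=\hat\theta}\,\hat U^{-1},$$
where $\hat U=P_n[\hat w\{hh'-(Y-s)\nabla_\theta^2s\}]_{\theta=\hat\theta}$. The variance estimator of Chen and Zhou is $4\hat V_0$.

We also use the functions
$$G(t,x)=h(t)\{\mu(t,x)-s(t)\},\qquad G_T(t)=E\,G(t,X),\qquad G_X(x)=E\,G(T,x).$$
The first-order condition for $\theta^*$ is $\nu G=0$, so $G_T(T)$ and $G_X(X)$ have mean zero.

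## 4 LARGE SAMPLE PROPERTIES

We first state conditions on a general weighting method, and then verify them for the spline weights.

**Assumption 4 (Weights).** The weights $\hat w_i\ge0$ are functions of $Z_1,\dots,Z_n$, and:

(i) $P_n\hat wF\to_p\nu F$ for every continuous $F$.

(ii) $P_n\hat wG-\nu_nG=o_p(n^{-1/2})$.

(iii) $P_n\hat w^2=O_p(1)$, $\max_i\hat w_i^2=o_p(n)$, and $P_n\hat w^2\sigma^2hh'\to_pS$ for a nonrandom matrix $S$.

Part (i) says that weighting removes dependence and preserves the marginals. Part (ii) says that the bias from remaining imbalance is negligible. Part (iii) gives a central limit theorem for the noise.

**Theorem 1.** Under Assumptions 1–4, $\sqrt n(\hat\theta-\theta^*)\to_dN(0,V^*)$, where
$$V^*=U^{-1}\big[S+\operatorname{Var}\{G_T(T)+G_X(X)\}\big]U^{-1}.\tag{2}$$
Moreover,
$$\hat V_0=U^{-1}\big[S+P_n\hat w^2GG'\big]U^{-1}+o_p(1).\tag{3}$$

When $S=E(w^2\sigma^2hh')$, the matrix $V^*$ is the efficiency bound of Ai et al. (2021).

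For the spline weights, define the approximation errors
$$d_m(F)=\inf_{g\in\mathcal S_m}\|F-g\|_\infty,\qquad e_m=\inf_{g\in\mathcal S_m}\|\log w-g\|_{L^2(P)}.$$
As $m\to\infty$, we have $d_m(F)\to0$ for continuous $F$, and hence $e_m\to0$. If $F$ is $\alpha$-Hölder with $\alpha\le r$, then $d_m(F)=O(m^{-\alpha})$ (Schumaker, 2007).

**Theorem 2.** Under Assumption 2, there are constants $c,C>0$, depending only on $(\kappa,D,r)$, such that the following hold.

(i) If $N\le cn/\log n$, then with probability tending to one, (1) has a unique solution and $1/C\le\hat w_i\le C$ for all $i$. If $Cn/\log n\le N\le n$, then (1) is infeasible with probability tending to one.

(ii) If $N\le cn/\log n$, then $P_n(\hat w-w)^2=O_p(e_m^2+N/n)$. For every continuous $F$,
$$P_n\hat wF-\nu_nF=O_p\big\{d_m(F)\,(n^{-1/2}+e_m+N/n)\big\}.\tag{4}$$

(iii) Suppose also that Assumptions 1 and 3 hold, that $G$ is $\alpha$-Hölder with $0<\alpha\le r$, and that $e_m=O(m^{-\beta})$ with $\beta\ge0$ and $2\alpha+\beta>D$. Take $m\asymp n^\zeta$, with $\zeta$ in the nonempty range
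$$\frac1{2(\alpha+\beta)}<\zeta<\frac1{\max\{D,\,2(D-\alpha)\}}.$$
Then Assumption 4 holds with $S=E(w^2\sigma^2hh')$, and $\hat V_0\to_pV_0$.

The choice $\beta=0$ is always allowed. Thus $\hat\theta$ is efficient for every design in Assumption 2 once $\alpha>D/2$.

Ai et al. (2021) treat more general losses and bases, but they require $\log w$ to be uniformly approximable at rate $o(n^{-1/2})$. For splines they also require at least $N^2/n\to0$, so their conditions force $\beta>D$.

Remainders like (4) are familiar for linear series estimators (Newey and Robins, 2018). Efficiency without smooth weights is known for augmented minimax linear estimators (Hirshberg and Wager, 2021). The new step here is the uniform bound in part (i). Existing log-spline theory obtains such bounds from a uniformly close spline approximation (Stone, 1990), and under Assumption 2 none need exist.

## 5 VARIANCE ESTIMATION AND CONFIDENCE INTERVAL

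### 5.1 Variance estimation

The next two theorems answer the question of Section 1.

**Theorem 3.** Under Assumptions 1–4, for every vector $\ell$,
$$\ell'V^*\ell\ \le\ (1+\rho)^2\,\ell'\hat V_0\ell+o_p(1).$$
In particular, the spline weights of Theorem 2(iii) satisfy
$$V^*\preceq(1+\rho)^2V_0\preceq4V_0.$$
If $\ell'U^{-1}G_T=0$ or $\ell'U^{-1}G_X=0$, the factor $(1+\rho)^2$ can be replaced by one for that $\ell$.

A correct working model gives $G_T=0$, which recovers the known conservativeness. For a slope in a linear working model with intercept, $\ell'U^{-1}G_X=0$ whenever $\mu(t,x)=\mu_1(t)+\mu_2(x)$. Understating the variance of a slope therefore requires both misspecification and effect modification, as in Section 2.

**Theorem 4.**

(i) Fix any design satisfying Assumption 2, the working model $\theta_0+\sum_{j=1}^p\theta_jt_j$, and an index $j\in\{1,\dots,p\}$. Use the spline weights of Theorem 2(iii) with $\alpha=r>D/2$ and $\beta=0$. Over outcomes $Y(t)=\mu(t,X)$ with $\mu$ a polynomial and $V_{0,jj}>0$,
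$$\sup_\mu\frac{V^*_{jj}}{V_{0,jj}}=(1+\rho)^2.$$

(ii) Let $0<a_1\le1\le a_2<\infty$. Over designs satisfying Assumption 2 and $a_1\le w\le a_2$, the largest value of $(1+\rho)^2$ is
$$\min\{2-1/a_2,\ 1/a_1\}^2.$$

The restriction $a_1\le w\le a_2$ is Assumption 4(ii) of Chen and Zhou. Taking $a_1=1/2$ and $a_2\to\infty$ shows that no constant below four is valid, for any $p$ and $q$.

### 5.2 Confidence interval

Let $\widehat{SE}_j=(\hat V_{0,jj}/n)^{1/2}$, and suppose $V^*_{jj}>0$. By Theorems 1 and 3, for every $z>0$,
$$\liminf_{n\to\infty}\Pr\big(|\hat\theta_j-\theta_j^*|\le z\,\widehat{SE}_j\big)\ \ge\ 2\Phi\Big(\frac z{1+\rho}\Big)-1.$$
By Theorem 4, the right side cannot be raised for any design. The interval $\hat\theta_j\pm1.96\cdot2\,\widehat{SE}_j$, which corresponds to $4\hat V_0$, is therefore asymptotically valid. Table 1 gives the worst-case coverage without doubling.

**Table 1.** Worst-case limits for the nominal 95% fixed-weight interval.

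| $\rho$ | 0 | 0.25 | 0.5 | 0.75 | $\to1$ |
|---|---|---|---|---|---|
| Variance ratio | 1 | 1.56 | 2.25 | 3.06 | 4 |
| Coverage | 0.950 | 0.883 | 0.809 | 0.737 | 0.673 |

## 6 APPLICATION

We now consider the two multivariate weighting methods that Chen and Zhou compare.

### 6.1 Entropy balancing of first moments

The original EBMT weights balance a fixed set of functions, so they need not satisfy Assumption 4(i). The bound can then fail even when the estimator is consistent and the working model is correct.

**Proposition 1.** Let $(T_1,X_1)$ have density proportional to $e^{-(t-x)^2/2}$ on $[-A,A]^2$. Let all other coordinates be standard normal variables truncated to $[-A,A]$, independent of each other and of this pair. Let $Y(t)=X_1e^{-X_1^2/2}$, and fit the linear working model with the original EBMT weights. Then $\theta^*=0$, and
$$\sqrt n\,\hat\theta_1\to_dN(0,v_A),\qquad \hat V_{0,11}\to_pv_{0,A}>0,$$
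where $v_A/v_{0,A}\ge cA^5$ for an absolute constant $c>0$ and all large $A$.

After rescaling, these designs satisfy Assumption 2. The limiting coverage of the interval based on $4\hat V_0$ tends to zero as $A\to\infty$. The same holds for any other fixed multiple of $\hat V_0$.

### 6.2 Generalized propensity score weights

Let the weights be $f_1(\cdot\,;\hat\xi_1)/f_2(\cdot\,;\hat\xi_2)$, where $f_1$ and $f_2$ are parametric models for the marginal and conditional treatment densities. In a longitudinal study, each may be a product over visits. Let $S_k=\nabla_{\xi_k}\log f_k$ be the scores at the true parameters, and put $u=(f_1/f_2)\,h\,(Y-s)$.

**Proposition 2.** Suppose that both models are correct and regular, so that $ES_k=0$ and
$$\hat\xi_k-\xi_k=(ES_kS_k')^{-1}P_nS_k+o_p(n^{-1/2}),\qquad k=1,2.$$
Suppose that $u$ has mean zero and finite variance at the true parameters, and is continuously differentiable nearby with an integrable envelope for its derivative. If $U$ is nonsingular, every consistent root $\hat\theta$ of $P_nu(\theta,\hat\xi_1,\hat\xi_2)=0$ is asymptotically normal with variance $V\preceq4V_0$. No smaller constant is valid.

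## 7 CONCLUSION AND DISCUSSION

Under a working model, treating stabilized weights as known can understate a standard error by the factor $1+\rho$, and by no more. The formula $4V_0$ is thus the best bound of its form, provided the weights remove dependence while preserving the marginals. Spline entropy balancing does this under weak conditions, and first-moment balancing in general does not.

When the weights can be refitted, a consistent estimator of $V^*$ gives asymptotically shorter intervals. Doubling is useful when only the weights, or only the published fixed-weight standard errors, are available.

Our results are asymptotic for a fixed distribution. They leave three questions open: (1) finite-sample coverage of the doubled interval; (2) dimensions $p$ and $q$ that grow with $n$; (3) the analogous constant for nonparametric estimates of the causal effect function.

## APPENDIX

### A.1. Proof of Theorem 1

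For every jointly continuous $F(z,\theta)$,
$$\sup_\theta|P_n\hat wF-\nu F|\to_p0,\qquad\sup_\theta|P_n\hat w\varepsilon F|\to_p0.\tag{5}$$
For fixed $\theta$, the first limit is Assumption 4(i). Given $Z_1,\dots,Z_n$, the second average has mean zero and variance $O(P_n\hat w^2/n)$. Uniformity follows from a finite net of $\Theta$, because $F$ is uniformly continuous and $P_n\hat w(1+|\varepsilon|)=O_p(1)$.

Up to a term free of $\theta$, the sample criterion is $P_n\hat w\{s(T;\theta)^2-2(\mu+\varepsilon)s(T;\theta)\}$. By (5), it converges uniformly to its population version, so $\hat\theta\to_p\theta^*$. Applying (5) to the Hessian gives $\hat U\to_pU$ and, on expanding the first-order condition,
$$\{U+o_p(1)\}\sqrt n(\hat\theta-\theta^*)=\sqrt nP_n\hat wh\varepsilon+\sqrt nP_n\hat wG.\tag{6}$$

The kernel $H=G-G_T-G_X$ integrates to zero in either argument under $\nu$. Its off-diagonal values $H(T_i,X_j)$ and $H(T_k,X_l)$ are therefore uncorrelated unless $\{i,j\}=\{k,l\}$. Since $H$ is bounded, $\nu_nH=O_p(1/n)$. By Assumption 4(ii), the last term of (6) equals $\sqrt nP_n(G_T+G_X)+o_p(1)$, which is asymptotically normal.

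Given $Z_1,\dots,Z_n$, the first term on the right of (6) is a sum of independent centered variables. Its covariance tends to $S$. The sum of the fourth moments is at most a constant times
$$n^{-2}\sum_i\hat w_i^4\le n^{-1}\max_i\hat w_i^2\cdot P_n\hat w^2=o_p(1).\tag{7}$$
Its conditional characteristic function thus tends in probability to that of $N(0,S)$. The last term of (6) depends only on the $Z_i$, so the two limits are independent. This proves (2).

In the middle factor of $\hat V_0$, replacing $\hat\theta$ by $\theta^*$ changes each entry by at most $o_p(1)P_n\hat w^2(1+\varepsilon^2)=o_p(1)$. The result is $P_n\hat w^2(h\varepsilon+G)(h\varepsilon+G)'$. Its conditional mean is $P_n\hat w^2(\sigma^2hh'+GG')$, and its entries have conditional variance $o_p(1)$ by (7). This proves (3). ∎

### A.2. Proof of Theorem 2

Let $\mathcal P$ be the polynomials of degree less than $r$ in each variable, and put $\|g\|_I=\sup_I|g|$ for a cell $I$. Write $k\sim I$ if $B_k$ is not identically zero on $I$. Each $B_k$ is nonnegative and is supported on at most $r^D$ cells.

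The $r^D$ functions with $k\sim I$ form a basis of $\mathcal P$ on $I$. This basis is the same for all cells up to translation and scaling, so
$$\max_{k\sim I}|c_k|\le C\|g\|_I\qquad\text{for }g=\sum_kc_kB_k.\tag{8}$$

Call a pair $(\lambda,\tau)$ of probability measures on the cube *regular*, with constants $c_0,C_0>0$, if for all cells $I$ and all $g\in\mathcal P$,
$$\lambda(I),\ \tau(I)\le\frac{C_0}N,\qquad\int_Ie^g\,d\lambda-\int_Ig\,d\tau\ge\frac{c_0\|g\|_I-C_0}N.\tag{9}$$

Part (b) of the next lemma is classical (Douglas et al., 1975; Huang, 2003). Part (a) adapts the localization idea behind such linear results to the entropy problem.

**Lemma 1.**

(a) If $(\lambda,\tau)$ is regular, there is $g\in\mathcal S_m$ such that $\lambda(e^gB_k)=\tau B_k$ for all $k$ and $\|g\|_\infty\le C(c_0,C_0,D,r)$.

(b) Let $\Pi$ be the $L^2$ projection onto $\mathcal S_m$ for a density lying between two positive constants. Then $\|\Pi F\|_\infty\le C\|F\|_\infty$, where $C$ depends only on those constants, $D$ and $r$.

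*Proof.* (a) Summing (9) over cells shows that $g\mapsto\lambda e^g-\tau g$ is coercive on $\mathcal S_m$. A minimizer $g=\sum_kc_kB_k$ exists and satisfies the stated equations. These give the local mass bound
$$\int_Ie^g\,d\lambda\le\sum_{k\sim I}\lambda(e^gB_k)=\sum_{k\sim I}\tau B_k\le\frac CN.\tag{10}$$

Index each cell by $m$ times its lower corner, and each B-spline by $m$ times the lower corner of its full support. These indices lie in $\mathbb Z^D$, and $k\sim I$ implies $|k-I|_1\le rD$. Fix a cell $I_0$ and $\delta\in(0,1]$. Put
$$\omega_k=e^{-\delta|k-I_0|_1},\qquad g^\omega=\sum_k\omega_kc_kB_k.$$
For $k\sim I$ we have $|\omega_k-\omega_I|\le C\delta\omega_I$. Hence (8) gives
$$\|g^\omega-\omega_Ig\|_I\le C\delta\,\omega_I\|g\|_I.\tag{11}$$

Now test the equations against $g^\omega$. Using (9)–(11) and $ye^y\ge e^y-1$, we obtain
$$\begin{aligned}0=\lambda(e^gg^\omega)-\tau g^\omega&\ge\sum_I\omega_I\Big\{\int_Ige^g\,d\lambda-\int_Ig\,d\tau-\frac{C\delta\|g\|_I}N\Big\}\\&\ge\frac1N\sum_I\omega_I\big\{(c_0-C\delta)\|g\|_I-2C_0\big\}.\end{aligned}$$
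Choose $\delta$ with $C\delta\le c_0/2$. Since $\omega_{I_0}=1$,
$$\|g\|_{I_0}\le\sum_I\omega_I\|g\|_I\le\frac{4C_0}{c_0}\Big(\sum_{j\in\mathbb Z}e^{-\delta|j|}\Big)^D.$$
This bound depends on neither $I_0$ nor $m$.

(b) Put $g=\Pi F$, so that $g-F$ is orthogonal to $g^\omega$. By (11) and equivalence of norms on $\mathcal P$,
$$\sum_I\omega_I\big\{(c-C\delta)\|g\|_I^2-C\|F\|_\infty\|g\|_I\big\}\le0.$$
For small fixed $\delta$, the Cauchy–Schwarz inequality gives $\|g\|_{I_0}^2\le\sum_I\omega_I\|g\|_I^2\le C\|F\|_\infty^2\sum_I\omega_I$. ∎

**Lemma 2.** The pair $(P,\nu)$ is regular. With probability at least $1-CNe^{-cn/N}$, the pair $(P_n,\nu_n)$ is regular and $cPg^2\le P_ng^2\le CPg^2$ for all $g\in\mathcal S_m$. All constants depend only on $(\kappa,D,r)$.

*Proof.* Equivalence of norms gives $\int_I|g|\,dP\ge c_1\|g\|_I/N$ for $g\in\mathcal P$. For a small fixed $\eta>0$, consider the event that, for all $I$ and all $g\in\mathcal P$,
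$$|(P_n-P)(1_Ig_+)|\le\frac{\eta\|g\|_I}N,\qquad|(\nu_n-\nu)(1_Ig)|\le\frac{\eta\|g\|_I}N.\tag{12}$$

If $\|g\|_I=1$, then $1_Ig_+$ is bounded by one and has variance at most $\kappa/N$. By Bernstein's inequality, the first bound holds with $\eta/2$ in place of $\eta$, except with probability $2e^{-cn/N}$. Apply this to a sufficiently fine net of the unit sphere of $\mathcal P$ that includes $g=1$. The size of the net does not depend on $I$ or $m$. The case $g=1$ gives $P_n(I)\le(\kappa+1)/N$, which extends the bound from the net to the sphere.

For the second bound, write $I=I_T\times I_X$. Expand $g$ in products $\varphi(t)\psi(x)$ of monomials rescaled to the cell, with coefficients at most $C\|g\|_I$. Then
$$\nu_n(1_I\varphi\psi)=P_n(1_{I_T}\varphi)\,P_n(1_{I_X}\psi).$$
The two factors have means at most $\kappa m^{-p}$ and $\kappa m^{-q}$. For any fixed $\eta'>0$, Bernstein's inequality puts them within $\eta'm^{-p}$ and $\eta'm^{-q}$ of their means, except with probability $4e^{-cn/N}$. Taking $\eta'$ small and a union bound over cells shows that (12) has the stated probability.

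Put $a=\kappa^3+\kappa^{-3}$. For all real $y$, we have $e^y\ge ay_+-C$ and $ay_+-wy\ge\kappa^{-3}|y|$. On the event (12),
$$\begin{aligned}\int_Ie^g\,dP_n-\int_Ig\,d\nu_n&\ge\int_I(ag_+-wg)\,dP-\frac{(a+1)\eta\|g\|_I+C}N\\&\ge\frac{\{\kappa^{-3}c_1-(a+1)\eta\}\|g\|_I-C}N.\end{aligned}$$
For small $\eta$, this and the case $g=1$ of (12) give regularity. The same calculation with $\eta=0$ applies to $(P,\nu)$.

Finally, (12) gives $\int_I|g|\,dP_n\ge(c_1-2\eta)\|g\|_I/N$. Together with $P_n(I)\le C/N$, this yields $\int_Ig^2\,dP_n\asymp\|g\|_I^2/N\asymp\int_Ig^2\,dP$. Summing over cells finishes the proof. ∎

**Part (i).** If $N\le cn/\log n$ with $c$ small, the event of Lemma 2 has probability tending to one. On it, Lemma 1 supplies a uniformly bounded $\hat g\in\mathcal S_m$ such that $\hat w_i=e^{\hat g(Z_i)}$ is feasible. Any other feasible vector $v$ has mean one and satisfies $P_n(v-\hat w)\hat g=0$. Therefore
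$$P_nv\log v-P_n\hat w\log\hat w=P_nv\log(v/\hat w)>0,$$
and $\hat w$ is the unique solution.

Now let $Cn/\log n\le N\le n$. There are $\lfloor m/r\rfloor^D$ B-splines with essentially disjoint supports, each of probability at most $\kappa r^D/N$. For large $C$, the expected number of these supports containing no observation is at least $cNn^{-1/2}$, which tends to infinity. The corresponding indicators are pairwise negatively correlated. By Chebyshev's inequality, some support is empty with probability tending to one.

Since $\max(m^p,m^q)\le n^{1-1/D}$, every marginal cell of $T$ and of $X$ is occupied with probability tending to one. Then $\nu_nB_k>0$ for every $k$, so the constraint for an empty support cannot hold.

**Part (ii).** Work on the event of Lemma 2. Let $w_m=e^{g_m}$ be the solution given by Lemma 1 for $(P,\nu)$. Then $P(w_m-w)g=0$ for all $g\in\mathcal S_m$. Both $g_m$ and $\log w$ are uniformly bounded, so for every spline $g$,
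$$cP(g_m-\log w)^2\le P(w_m-w)(g_m-\log w)=P(w_m-w)(g-\log w).$$
The Cauchy–Schwarz inequality now gives
$$\|w_m-w\|_{L^2(P)}\le Ce_m.\tag{13}$$

For bounded $F$, define $L_n(F)=(\nu_n-\nu)F-(P_n-P)(w_mF)$. We claim that
$$E\,L_n(F)^2\le C\,PF^2/n.\tag{14}$$
This is immediate for the second term of $L_n$. For the first, center $F$ at $\nu F$. Off-diagonal terms with disjoint index pairs are independent and have mean zero, and at most $4n^3$ pairs of off-diagonal terms share an index. The diagonal contributes at most $CPF^2/n^2$ to the second moment. Since $\nu F^2\le\kappa^3PF^2$, (14) follows.

Let $(\chi_k)$ be an $L^2(P)$-orthonormal basis of $\mathcal S_m$, and put $\Delta=\hat g-g_m$. The sample and population balancing equations give $P_n(\hat w-w_m)g=L_n(g)$ on $\mathcal S_m$. Thus
$$cP\Delta^2\le P_n(\hat w-w_m)\Delta=L_n(\Delta)\le(P\Delta^2)^{1/2}\Big\{\sum_kL_n(\chi_k)^2\Big\}^{1/2}.$$
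By (14) and Lemma 2, both $P\Delta^2$ and $P_n\Delta^2$ are $O_p(N/n)$. With (13) and Markov's inequality, this proves the rate for $P_n(\hat w-w)^2$.

Let $R=F-\Pi F$, where $\Pi$ is the projection onto $\mathcal S_m$ in $L^2(w_m\,dP)$. Lemma 1(b) gives $\|R\|_\infty\le Cd_m(F)$. Since $\Pi F$ is balanced exactly,
$$P_n\hat wF-\nu_nF=P_n(\hat w-w_m)R-L_n(R)+P(w_m-w)R.$$
By (14) and (13), the last two terms are $O_p\{d_m(F)n^{-1/2}\}$ and $O\{d_m(F)e_m\}$.

The first term equals $P_n(w_m\Delta R)+O(\|R\|_\infty P_n\Delta^2)$. Since $P(w_m\chi_kR)=0$ for every $k$,
$$|P_n(w_m\Delta R)|\le(P\Delta^2)^{1/2}\Big\{\sum_k(P_nw_m\chi_kR)^2\Big\}^{1/2}=O_p(\|R\|_\infty N/n).$$
This proves (4).

**Part (iii).** The choice of $\zeta$ gives $N\log n/n\to0$, $\sqrt n\,m^{-\alpha-\beta}\to0$ and $m^{D-\alpha}/\sqrt n\to0$. Equation (4) and $\nu_nF\to_p\nu F$ then give Assumptions 4(i) and 4(ii).

The weights are bounded and $P_n(\hat w-w)^2\to_p0$. Hence $P_n\hat w^2F\to_pPw^2F$ for every bounded measurable $F$. This gives Assumption 4(iii) and, through (3), $\hat V_0\to_pV_0$. ∎

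### A.3. Proof of Theorem 3

Put $g=\ell'U^{-1}G$, $\varphi=\ell'U^{-1}G_T$ and $\psi=\ell'U^{-1}G_X$, and let $F(t,x)=\varphi(t)+\psi(x)$. Integrating under the product measure gives
$$\nu(gF)=P\varphi^2+P\psi^2.$$
The definition of $\rho$ gives
$$PF^2\le(1+\rho)(P\varphi^2+P\psi^2)=(1+\rho)\,\nu(gF).\tag{15}$$
Expand $P_n\{(1+\rho)\hat wg-F\}^2\ge0$. The function $gF$ is continuous, so Assumption 4(i) and (15) yield
$$\begin{aligned}(1+\rho)^2P_n\hat w^2g^2&\ge2(1+\rho)P_n\hat wgF-P_nF^2\\&=2(1+\rho)\nu(gF)-PF^2+o_p(1)\ \ge\ PF^2+o_p(1).\end{aligned}$$
Since $S\succeq0$, comparing (2) with (3) proves the bound. If $\varphi=0$ or $\psi=0$, then (15) holds with $\rho$ replaced by zero, and so does the rest of the argument. ∎

### A.4. Proof of Theorem 4

(i) Here $h=(1,t')'$ and $U=Phh'$. Let $k(t)$ be the coordinate of $U^{-1}h(t)$ belonging to $\theta_j$. Then $Pk=0$ and $P(kT_j)=1$. Thus $k$ is a nonconstant affine function that vanishes at the interior point $ET$.

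Let $\mathcal M$ be the space of polynomials $\mu$ with $\nu(h\mu)=0$. For $Y=\mu(Z)$ with $\mu\in\mathcal M$, we have $\theta^*=0$ and $S=0$. Put
$$u=wk\mu,\qquad Mu=E(u\mid T)+E(u\mid X).$$
Since $E(wG\mid T)=G_T$ and $E(wG\mid X)=G_X$,
$$V_{0,jj}=Pu^2,\qquad V^*_{jj}=P(Mu)^2.$$

We claim that these functions $u$ are dense among the mean-zero functions of $Z$ in $L^2(P)$. Let $F$ have mean zero and be orthogonal to all of them. The functional $\mu\mapsto\nu(Fk\mu)$ vanishes on $\mathcal M$. On the space of all polynomials, it therefore equals $\mu\mapsto\nu(b'h\,\mu)$ for some vector $b$. Polynomials are dense in $L^2(\nu)$, so $Fk=b'h$ almost everywhere.

The function $1/k^2$ is not locally integrable at any interior point of the cube where $k=0$. Since $F=b'h/k$ is square integrable, the affine function $b'h$ must vanish on the hyperplane $\{k=0\}$. It is then a multiple of $k$. Hence $F$ is constant, and so it is zero. This proves the claim.

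The operator $M$ is bounded, so the supremum of $V^*_{jj}/V_{0,jj}$ over $\mathcal M$ is the squared norm of $M$ on mean-zero functions. This norm is $1+\rho$, by the classical geometry of two projections (Halmos, 1969). We verify the lower bound directly. Take standardized $\varphi(T),\psi(X)$ with correlation $\rho'\ge0$, and put $u=\varphi+\psi$. Then
$$P(u\,Mu)=P\{E(u\mid T)^2\}+P\{E(u\mid X)^2\}\ge(Pu\varphi)^2+(Pu\psi)^2=(1+\rho')Pu^2.$$
Letting $\rho'\to\rho$ gives the lower bound. Theorem 3 gives the upper bound for every $\mu$.

(ii) Let $\varphi(T),\psi(X)$ be standardized, and put $J=1/w-1/a_2\ge0$. Then
$$P(\varphi\psi)=\nu(\varphi\psi J)\le\{\nu(\varphi^2J)\,\nu(\psi^2J)\}^{1/2}=1-1/a_2.$$
Using $J=1/a_1-1/w\ge0$ in the same way gives $|P(\varphi\psi)|\le1/a_1-1$. Thus $\rho\le\bar\rho:=\min\{1-1/a_2,\,1/a_1-1\}$.

The density $1+\bar\rho\operatorname{sign}(t_1-\tfrac12)\operatorname{sign}(x_1-\tfrac12)$ satisfies Assumption 2 and has uniform marginals for $T$ and $X$. Its weights lie in $[a_1,a_2]$, and its maximal correlation is $\bar\rho$. ∎

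### A.5. Proof of Proposition 1

Let $\pi$ be the truncated standard normal law, and put $Q=\pi^{\otimes D}$. Then $v=dQ/dP$ is proportional to $e^{-t_1x_1}$. Let $g$ be the vector with entries $1,t_j,x_l,t_jx_l$, and write $v=e^{\gamma_0'g}$. By symmetry, $Qg=\nu g=(1,0,\dots,0)'$ and $EY(t)=0$. In particular, $\theta^*=0$.

The EBMT weights are $e^{\hat\gamma'g(Z_i)}$, where $\hat\gamma$ minimizes the convex function $P_ne^{\gamma'g}-\gamma'\nu_ng$. Its population version is minimized at $\gamma_0$, with positive definite Hessian $Qgg'$. The data are bounded, so the sample gradient at $\gamma_0$ is $O_p(n^{-1/2})$ and the sample Hessian converges uniformly nearby. Hence $\hat\gamma-\gamma_0=O_p(n^{-1/2})$.

Write $\mu(x)=xe^{-x^2/2}$, $b=\pi(x\mu)/\pi(x^2)$ and $\tilde\mu(x)=\mu(x)-bx$. Balance gives $P_n\hat wT=\bar T$ and $P_n\hat w(T-\bar T)X_1=0$. The vector of slopes is therefore
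$$\{P_n\hat w(T-\bar T)(T-\bar T)'\}^{-1}\,P_n\hat w(T-\bar T)\tilde\mu(X_1).$$
Since $\pi\tilde\mu=\pi(x\tilde\mu)=0$, the map $(\gamma,\tau)\mapsto P\{e^{\gamma'g}(T-\tau)\tilde\mu(X_1)\}$ and its derivative both vanish at $(\gamma_0,0)$. A Taylor expansion gives
$$\sqrt n\,\hat\theta_1=\frac{\sqrt nP_n\{vT_1\tilde\mu(X_1)\}}{\pi(x^2)}+o_p(1).$$
Also $\hat\theta\to_p0$ and $\hat U\to_pQhh'$, which is diagonal. It follows that $\hat V_{0,11}\to_pP\{v^2T_1^2\mu(X_1)^2\}/\pi(x^2)^2$.

In the coordinates $(t_1,x_1)$, the measure $v^2\,dP$ has density proportional to $e^{-(t_1+x_1)^2/2}$. Therefore
$$\frac{v_A}{v_{0,A}}=\frac{\iint_{[-A,A]^2}t^2\{\mu(x)-bx\}^2e^{-(t+x)^2/2}\,dt\,dx}{\iint_{[-A,A]^2}t^2\mu(x)^2e^{-(t+x)^2/2}\,dt\,dx}.$$
The denominator is at most $\sqrt{2\pi}\int_{\mathbb R}(1+x^2)x^2e^{-x^2}\,dx<\infty$. As $A\to\infty$, we have $b\to2^{-3/2}$. The region $A/2\le x\le A-1$, $|t+x|\le1$ then contributes at least $cA^5$ to the numerator. ∎

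### A.6. Proof of Proposition 2

At the true parameters, $\nabla_{\xi_1}u=uS_1'$ and $\nabla_{\xi_2}u=-uS_2'$. The usual expansion for estimated nuisance parameters (Pierce, 1982) gives
$$\sqrt n(\hat\theta-\theta^*)=\sqrt nP_n\{U^{-1}(u+\Pi_1u-\Pi_2u)\}+o_p(1),$$
where $\Pi_ku=E(uS_k')(ES_kS_k')^{-1}S_k$.

Each $\Pi_k$ is an orthogonal projection in $L^2(P)$, so $0\preceq I+\Pi_1-\Pi_2\preceq2I$. Applying this operator to $\ell'U^{-1}u$ gives $\ell'V\ell\le4\,\ell'V_0\ell$ for every $\ell$.

The weights in Section 2 come from two saturated likelihood models. Their variance ratio $(1+\rho)^2$ tends to four as $\rho\to1$, so the constant cannot be reduced. ∎
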